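# Optimal Covers of Sobolev Balls Use More Dimensions than Entropy Predicts, but Only Polylogarithmically Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric entropy says how many prototypes are needed to cover a function class, but not where they lie. We study the least dimension $d_n$ spanned by an exactly optimal solution of the $n$-center problem on a Sobolev ball, or on any Hilbert ellipsoid whose squared semi-axes are regularly varying with index $-b$. Counting the semi-axes longer than the covering radius gives $d_n\ge(2/b-o(1))\log n$, and Luschgy and Pagès asked in 2005 whether this bound is asymptotically exact. We show that it is not, for any $b>0$: every minimal $\varepsilon$-net exceeds it by a constant factor once $\varepsilon$ is small. We also prove that $d_n=\mathcal O(\log^2 n)$ for Sobolev balls, improving exponentially on the trivial bound $d_n\le n$. The upper bound follows from a lossless truncation principle: the optimal covering radius of the infinite-dimensional ball equals that of its section by $\mathcal O(\log^2 n)$ principal axes.

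## 1 Introduction

Finite nets of function classes are a basic tool of learning theory. Their size governs minimax rates [16], and their elements serve as candidate hypotheses, as prototypes for clustering, and as keys in nearest-center routing. For Sobolev balls, the logarithm of the smallest size has long been known up to constants [5, 8], and its sharp asymptotics in $L^2$ are also known [1, 7, 10]. Much less is known about the nets that attain the minimum.

This paper asks how many dimensions such a net must span. Let $K$ be an ellipsoid whose squared semi-axes $\lambda_j$ are regularly varying with index $-b$. Let $d_n$ be the least dimension of a subspace containing $n$ centers of optimal covering radius. About $(2/b)\log n$ semi-axes are longer than that radius, and $d_n$ is at least their number. Luschgy and Pagès record this bound for the Cameron–Martin balls of Gaussian measures, with $b>1$, and pose as an open question [11, Section 4] whether

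$$d_n\sim\frac2b\log n. \tag{1}$$

We know of no earlier upper bound beyond $d_n\le n$.

Their question has a companion for mean-square quantization of the Gaussian measure itself [11, 12]. That is a different optimization problem, and we do not treat it. Its solutions are known to span principal subspaces [9, 15]. We have no such theorem for covering, so our lower bound has to allow arbitrary subspaces.

**Approximate dimension reduction.** Low-dimensional reductions for clustering include core-sets for $k$-center [2], principal-component projections [6], and random projections [13]. They apply to general data and lose a factor $1+\eta$ in the objective. They therefore do not control $d_n$, since an arbitrarily small gain could draw an exact optimizer into a new dimension. Our reduction is specific to ellipsoids and loses nothing.

The lower bound comes from a local inefficiency. If the centers ignore an axis almost as long as the covering radius, then near the origin that axis consumes most of the radius. The centers must be very crowded there. We delete this crowd and cover the region it served with far fewer balls, leaving the rest of the net unchanged.

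**Contributions.**

1. We disprove (1) for every $b>0$. Nets confined to nearly the conjectured dimension contain polynomially many more centers than necessary.
2. We prove $d_n\le(\log n)^{2+o(1)}$, and $d_n=\mathcal O(\log^2n)$ for Sobolev balls. The centers can be taken in the span of the leading axes.
3. We show that optimal centers can be chosen with twice the smoothness of the class, with a quantitative norm bound.

**Perspective.** The wasted centers that we find are too few to affect entropy asymptotics. The conjectured dimension is in fact correct for nets whose size is optimal only on the logarithmic scale. Exact minimality is more demanding, because it requires every part of the net to be efficient.

**Organization.** Section 2 defines the ellipsoids and their critical dimension. Section 3 states the results, and Section 4 discusses the method and its limits. Appendix A contains the proofs.

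## 2 Problem Setup and Nets

Let $H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, norm $|\cdot|$, and closed unit ball $\mathbb B$. Write $x_j=\langle x,e_j\rangle$. Let $H_D=\operatorname{span}\{e_1,\dots,e_D\}$, with orthogonal projection $P_D$. Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$.

### 2.1 Ellipsoids

Fix $\lambda_1\ge\lambda_2\ge\dots>0$ with $\lambda_j\to0$. Set

$$\langle x,y\rangle_\Lambda=\sum_j\frac{x_jy_j}{\lambda_j},\qquad K=\{x:\|x\|_\Lambda\le1\},\qquad K_D=K\cap H_D .$$

The sets $K$ and $K_D$ are compact and convex. The sequence $(\lambda_j)$ is *regularly varying with index $-b$* if $\lambda_{\lceil tj\rceil}/\lambda_j\to t^{-b}$ for every $t>0$.

The unit ball of $H^s(\mathbb T^p)$ in $L^2$, with squared norm $\sum_k(1+|k|^2)^s|\hat f_k|^2$, is an example with $b=2s/p$. The Cameron–Martin ball of Brownian motion, $\{f:f(0)=0,\ \int_0^1|f'|^2\le1\}$, is an example with $b=2$.

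### 2.2 Optimal Nets

An *$\varepsilon$-net* of $A\subset H$ is a finite set $\mathcal C\subset H$ with $A\subset\mathcal C+\varepsilon\mathbb B$. Its least possible size is $N(A,\varepsilon)$, and a net of that size is *minimal*. We abbreviate $N(\varepsilon)=N(K,\varepsilon)$.

For compact convex $A$, let $\varepsilon_n(A)$ be the least radius of a net with at most $n$ points. Nearest-point projection onto $A$ increases no distance to a point of $A$. Centers may therefore be taken in $A$, and the minimum is attained.

**Definition 2.1 (Critical dimension).** The number $d_n$ is the least value of $\dim\operatorname{span}\mathcal C$ over all $\varepsilon_n(K)$-nets of $K$ with at most $n$ points. The number $d(\varepsilon)$ is the least value of $\dim\operatorname{span}\mathcal C$ over all minimal $\varepsilon$-nets of $K$.

*Remark 2.2 (The two parametrizations).* Suppose $n=N(\varepsilon)$ for some $\varepsilon$. Then $\varepsilon_n(K)\le\varepsilon$, so $N(\varepsilon_n(K))=n$ and $d_n=d(\varepsilon_n(K))$. There are infinitely many such $n$.

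### 2.3 The Entropy Baseline

Let $q(\varepsilon)=\#\{j:\lambda_j>\varepsilon^2\}$. Under regular variation with index $-b<0$,

$$\log N(\varepsilon)\sim\frac b2\,q(\varepsilon)\qquad(\varepsilon\to0). \tag{2}$$

This is the known sharp entropy formula [1, 7, 10], which we recover in Section A.2.

If an $\varepsilon$-net spans $d$ dimensions, some unit vector $w\in H_{d+1}$ is orthogonal to it. Since $\sqrt{\lambda_{d+1}}\,w\in K$, we must have $\lambda_{d+1}\le\varepsilon^2$, that is, $d\ge q(\varepsilon)$. This is the lower bound behind (1).

## 3 Main Results

**Theorem overview.** Part (i) shows that the baseline $q(\varepsilon)$ is too small by a constant factor. Part (ii) measures the cost of staying near it. Part (iii) limits how far above it the critical dimension can lie.

**Theorem 3.1 (Critical dimension of optimal nets).** *Let $(\lambda_j)$ be regularly varying with index $-b$, where $b>0$.*

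*(i) There is $\theta_b\in(0,1)$, depending only on $b$, such that $\lambda_{d(\varepsilon)+1}<\theta_b\,\varepsilon^2$ for all sufficiently small $\varepsilon$. Consequently,*

$$\limsup_{n\to\infty}\frac{d_n}{\log n}\ \ge\ \liminf_{\varepsilon\to0}\frac{d(\varepsilon)}{\log N(\varepsilon)}\ \ge\ \theta_b^{-1/b}\,\frac2b\ >\ \frac2b ,$$

*and (1) is false. One can take $\theta_2=391/396$, and one can choose $\theta_b\to0$ as $b\to\infty$.*

*(ii) For every $\gamma\in(0,1)$ there is $\eta>0$ such that, for all sufficiently small $\varepsilon$, every $\varepsilon$-net of $K$ spanning at most $(1+\eta)q(\varepsilon)$ dimensions has at least $N(\varepsilon)+N(\varepsilon)^\gamma$ points.*

*(iii) We have $d_n\le(\log n)^{2+o(1)}$ and $d(\varepsilon)\le(\log N(\varepsilon))^{2+o(1)}$. If $\lambda_j\asymp j^{-b}$, then $d_n=\mathcal O(\log^2n)$ and $d(\varepsilon)=\mathcal O(\log^2N(\varepsilon))$.*

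*Proof.* See Section A.4. ∎

For the Brownian ball, (1) predicts the constant $1$, while part (i) gives more than $1.006$. We have not optimized this value. For very smooth classes, the statement $\theta_b\to0$ says that the semi-axis at the critical index is much shorter than the covering radius.

**Corollary 3.2 (Sobolev balls).** *Let $K$ be the unit ball of $H^s(\mathbb T^p)$, with $s>0$. There are $c,C>0$ such that the following hold for all small $\varepsilon$.*

- *Some minimal $\varepsilon$-net in $L^2$ consists of trigonometric polynomials with frequencies $|k|\le C\varepsilon^{-2/s}$ and $H^{2s}$-norm at most $C/\varepsilon$.*
- *No minimal $\varepsilon$-net uses only frequencies $|k|\le(1+c)\varepsilon^{-1/s}$.*

*Proof.* Apply Proposition 3.3 below with $n=N(\varepsilon)$. By (2), $\lambda_L\asymp\varepsilon^2$, so we may truncate where $\lambda_{D+1}\asymp\varepsilon^4$. This gives the first claim. If a net uses only frequencies $|k|\le F$, its dimension $d$ satisfies $\lambda_{d+1}\ge(1+(F+1)^2)^{-s}$. The second claim then follows from Theorem 3.1(i). ∎

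| Quantity | Baseline | This paper |
|---|---|---|
| Lower bound on $d(\varepsilon)/\log N(\varepsilon)$ | $2/b-o(1)$ | $\theta_b^{-1/b}\cdot 2/b-o(1)$ |
| Upper bound on $\lambda_{d(\varepsilon)+1}/\varepsilon^2$ | $1$ | $\theta_b<1$ |
| Upper bound on $d_n$ | $n$ | $\mathcal O(\log^2n)$ |

*Table 1: Bounds for exactly optimal nets when $\lambda_j\sim cj^{-b}$.*

The upper bounds rest on the following nonasymptotic statement, which needs only a doubling condition.

**Proposition 3.3 (Lossless truncation).** *Let $Q\ge1$ be an integer with $\lambda_j\le Q\lambda_{2j}$ for all $j$. There are constants $c_Q,C_Q>0$, depending only on $Q$, with the following property. Let $n\ge2$ and $L=\lceil\log n\rceil$, and let $D$ satisfy*

$$\lambda_{D+1}\le c_Q\,\frac{\lambda_L^2}{\lambda_1}. \tag{3}$$

*If $K_D$ has an $\varepsilon$-net with at most $n$ points, then $K$ has an $\varepsilon$-net $\mathcal C\subset K_D$ with at most $n$ points such that*

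$$\sum_j c_j^2/\lambda_j^2\le C_Q/\lambda_L\qquad\text{for all }c\in\mathcal C .$$

*In particular, $\varepsilon_n(K)=\varepsilon_n(K_D)$.*

*Proof.* See Section A.1. ∎

## 4 Proof Strategy and Discussion

Proposition 3.3 is proved by choosing a net of $K_D$ that minimizes the sum of squared norms of its centers. Each center is then a convex combination of the origin and of points farthest from the net. Conversely, a farthest point has a much lighter tail than the centers. Otherwise its tail could be moved to a longer direction nearly orthogonal to all $n$ centers, which would take it farther away.

Alternating these two facts bounds the outward normal at every farthest point of $K$. Strict convexity then lets us trade any component beyond $H_D$ for a step along that normal, without approaching any center.

**What the replacement lemma contributes.** Lemma A.2 compares two local counts. A volume argument bounds from below the number of centers that a low-dimensional net places near the origin. An ellipsoid covering bounds from above the number of balls needed to replace them. When the first count is larger, the net is not minimal.

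**Scope of the results.** The answer to (1) is negative, but we do not determine the order of $d_n$ between $\log n$ and $\log^2n$. The improved lower bound holds for every small radius, and hence for every large $n$ at which the optimal radius strictly decreases. We do not claim it for the remaining $n$, where an optimal net has centers to spare.

**Auxiliary remarks.** Letting $\eta\to0$ slowly in Lemma A.1 gives $\varepsilon$-nets with $N(\varepsilon)^{1+o(1)}$ points in $(1+o(1))q(\varepsilon)$ dimensions. This is the sense in which (1) survives. Proposition 3.3 also shows that a nearest-center router with the fewest possible cells can be chosen to read only $D$ coefficients of its input.

## A Detailed Proofs

We use three published facts.

**(F1) Spherical caps** [3, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^k$, $u$ is a unit vector, and $0\le a<1$, then $\mathbb P(\langle v,u\rangle>a)\le e^{-ka^2/2}$.

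**(F2) Covering a ball** [14]. There is an absolute constant $C$ such that, for all $k\ge1$ and $R\ge1$, a ball of radius $R$ in $\mathbb R^k$ is covered by at most $Ck^{5/2}R^k$ unit balls.

**(F3) Potter bounds** [4, Theorem 1.5.6]. Under regular variation with index $-b<0$, there is $C$ such that $\lambda_j/\lambda_k\le C(k/j)^{b+1}$ for $j\le k$, and $\lambda_j/\lambda_k\le C(k/j)^{b/2}$ for $j\ge k$.

### A.1 Proof of Proposition 3.3

***Step 1: Constants and scales.*** Set

$$B=128Q^4,\qquad m_0=3B^2L,\qquad C_Q=3BQ^{1+\lceil\log_2(3B^2)\rceil},\qquad c_Q=\frac1{12e^2C_Q},\qquad G=\frac{C_Q}{\lambda_L}.$$

The doubling condition gives $3QB/\lambda_{m_0}\le G$.

For $k\ge1$, let $m_k$ be the least index with $\lambda_{m_k}\le B^{-k}\lambda_{m_0}$. Doubling gives $\lambda_j\ge\lambda_{j-1}/Q$ for $j\ge2$, so

$$Q^{-1}B^{-k}\lambda_{m_0}\le\lambda_{m_k}\le B^{-k}\lambda_{m_0}\qquad(k\ge0). \tag{4}$$

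By (3), $\lambda_{D+1}<\lambda_L$, so $D\ge L$. Thus $K_D$ contains an $L$-dimensional ball of radius $\sqrt{\lambda_L}$. Comparing volumes gives $n\varepsilon^L\ge\lambda_L^{L/2}$, and hence $\varepsilon^2\ge\lambda_L/e^2$. Together with (3), this yields

$$\lambda_{D+1}G\le\frac{\varepsilon^2}{12\lambda_1}. \tag{5}$$

***Step 2: A net of least energy.*** The tuples $(c^1,\dots,c^n)\in K_D^n$ that form an $\varepsilon$-net of $K_D$ make up a nonempty compact set. Choose one minimizing $\sum_i|c^i|^2$, and let $\mathcal C$ be its set of entries. Define the compact, possibly empty, set

$$Z=\{z\in K_D:\operatorname{dist}(z,\mathcal C)=\varepsilon\}.$$

We claim the following version of the classical optimality condition for a smallest enclosing ball:

$$\mathcal C\subset\operatorname{conv}(Z\cup\{0\}). \tag{6}$$

Suppose $c^i$ lies outside this convex hull. Then there are $v\in H_D$ and $a>0$ with $\langle v,z-c^i\rangle\ge2a$ for all $z\in Z\cup\{0\}$. Let $S$ be the closure of

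$$\{x\in K_D:|x-c^l|>\varepsilon\text{ for all }l\ne i\}.$$

Every point of $S$ is within $\varepsilon$ of $c^i$, and those at distance exactly $\varepsilon$ belong to $Z$. Hence $|x-c^i|<\varepsilon$ on the compact set $\{x\in S:\langle v,x-c^i\rangle\le a\}$. This set stays within $\varepsilon$ of $c^i+tv$ for small $t>0$. On the rest of $S$, again for small $t$,

$$|x-c^i-tv|^2\le\varepsilon^2-2ta+t^2|v|^2\le\varepsilon^2 .$$

So replacing $c^i$ by $c^i+tv$ preserves the net property. It also decreases the norm, because $\langle v,c^i\rangle\le-2a$. Projecting the new center onto $K_D$ preserves both conclusions. This contradicts minimality and proves (6).

***Step 3: Farthest points have lighter tails.*** Write $T_m(x)=\sum_{j>m}x_j^2/\lambda_j$. Let $A$ be $K_D$ or $K$, and let $x$ maximize $\operatorname{dist}(\cdot,\mathcal C)$ on $A$. We claim that, for $k\ge0$ and $\omega>0$,

$$\max_{c\in\mathcal C}T_{m_k}(c)\le\omega\quad\Longrightarrow\quad T_{m_{k+1}}(x)\le\frac{\omega}{2B}. \tag{7}$$

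Put $m=m_k$, $M=m_{k+1}$, and $\delta=T_M(x)$. We may assume $\delta>0$. If $A=K_D$, this forces $M<D$. By (4) and doubling,

$$\lambda_M\le\frac{Q^2}{B}\lambda_{2m},$$

and in particular $M>2m$. Define

$$V=\{v\in\operatorname{span}\{e_{m+1},\dots,e_{2m}\}:\ \langle v,x\rangle=\langle v,x\rangle_\Lambda=0\}.$$

Then $\dim V\ge m-2>2B^2\log n$. The orthogonal projection of each $c\in\mathcal C$ onto $V$ has norm at most $\sqrt{\lambda_m\omega}$. By (F1) with $a=1/B$ and a union bound, there is a unit vector $v\in V$ such that

$$\langle v,c\rangle\le B^{-1}\sqrt{\lambda_m\omega}\qquad\text{for all }c\in\mathcal C .$$

Let $t=\sqrt{\delta\lambda_{2m}}$, $x'=P_Mx+tv$, and $z=x-P_Mx$. Then $\|x'\|_\Lambda^2\le1-\delta+t^2/\lambda_{2m}=1$, so $x'\in A$.

For each $c\in\mathcal C$ we have $|z|^2\le\lambda_M\delta$ and $|\langle z,c\rangle|\le\lambda_M\sqrt{\delta\omega}$. Therefore

$$\begin{aligned}
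|x'-c|^2-|x-c|^2&=t^2-2t\langle v,c\rangle-|z|^2+2\langle z,c\rangle\\
&\ge\lambda_{2m}\Big[\Big(1-\frac{Q^2}B\Big)\delta-\frac{2(\sqrt Q+Q^2)}{B}\sqrt{\delta\omega}\Big]\\
&\ge\lambda_{2m}\Big[\frac\delta2-\frac{4Q^2}B\sqrt{\delta\omega}\Big].
\end{aligned}$$

The last expression does not depend on $c$. Since $x$ is a maximizer, it cannot be positive. Thus $\delta\le64Q^4\omega/B^2=\omega/(2B)$, which proves (7).

***Step 4: Doubling the smoothness.*** We show by induction that $T_{m_k}\le(2B)^{-k}$ on $\mathcal C$. For $k=0$ this holds because $\mathcal C\subset K$. Assume it holds for $k$. Every point of $Z$ maximizes $\operatorname{dist}(\cdot,\mathcal C)$ on $K_D$, so (7) gives $T_{m_{k+1}}\le(2B)^{-k-1}$ on $Z$. The function $T_{m_{k+1}}$ is convex and vanishes at $0$, so (6) transfers the bound to $\mathcal C$.

Applying (7) with $A=K$ gives the same bounds for every maximizer of $\operatorname{dist}(\cdot,\mathcal C)$ on $K$. If $x$ is such a maximizer, or if $x\in\mathcal C$, then (4) yields

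$$\sum_j\frac{x_j^2}{\lambda_j^2}\le\frac1{\lambda_{m_0}}+\sum_{k\ge0}\frac{T_{m_k}(x)}{\lambda_{m_{k+1}}}\le\frac{1+2QB}{\lambda_{m_0}}\le G. \tag{8}$$

***Step 5: The net covers all of $K$.*** Suppose a maximizer $x\in K$ has $\operatorname{dist}(x,\mathcal C)>\varepsilon$. Write $x=y+z$ with $y=P_Dx$. Then $z\ne0$, since $\mathcal C$ covers $K_D$. Enlarging $z$ increases the distance to every center, so $\|x\|_\Lambda=1$. Put

$$\delta=\|z\|_\Lambda^2,\qquad\mu=\lambda_{D+1},\qquad\kappa=\frac{\varepsilon^2}{4\lambda_1}.$$

By (8) and (5), $\delta\le\mu G\le\kappa/3$. It follows that $|z|^2\le\mu\delta\le\varepsilon^2/12$.

For every $c\in\mathcal C$ we then have $|y-c|^2=|x-c|^2-|z|^2\ge\varepsilon^2/2$, so $\|y-c\|_\Lambda^2\ge2\kappa$. Since $\|c\|_\Lambda\le1$,

$$2\langle y-c,y\rangle_\Lambda=(1-\delta)-\|c\|_\Lambda^2+\|y-c\|_\Lambda^2\ge\kappa. \tag{9}$$

Let $t=\mu\delta/\kappa$, so that $t\le\mu$. Define $y'\in H_D$ by $y_j'=(1+t/\lambda_j)y_j$. For $j\le D$ we have $t\le\lambda_j$, so (8) gives

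$$\|y'\|_\Lambda^2=1-\delta+\sum_{j\le D}\Big(2t+\frac{t^2}{\lambda_j}\Big)\frac{y_j^2}{\lambda_j^2}\le1-\delta+3tG\le1 .$$

Thus $y'\in K_D$. On the other hand, by (9), every $c\in\mathcal C$ satisfies

$$|y'-c|^2\ge|y-c|^2+2t\langle y-c,y\rangle_\Lambda\ge|y-c|^2+\mu\delta\ge|x-c|^2>\varepsilon^2 .$$

This contradicts the fact that $\mathcal C$ covers $K_D$. Hence $\mathcal C$ is an $\varepsilon$-net of $K$, and (8) is the stated norm bound. Taking $\varepsilon=\varepsilon_n(K_D)$ gives $\varepsilon_n(K)\le\varepsilon_n(K_D)$, and the reverse inequality holds because $K_D\subset K$. ∎

### A.2 Covering Numbers of Ellipsoids

The next estimate uses the block decomposition of Dumer, Pinsker, and Prelov [7]. We include a proof in the form we need.

**Lemma A.1.** *Let $E=\{x:\sum_jx_j^2/\sigma_j^2\le1\}$. Suppose $M\ge2$, every $\sigma_j$ lies in $(0,M]$, and at most $M$ of them exceed $1/2$. For $0<\eta\le1$,*

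$$\sum_j\log^+\sigma_j\le\log N(E,1)\le\sum_j\log^+\big((1+\eta)^2\sigma_j\big)+C_\eta\log^2M ,$$

*where $C_\eta$ depends only on $\eta$. The upper bound is achieved with centers in $\operatorname{span}\{e_j:(1+\eta)\sigma_j>1\}$.*

*Proof.* The lower bound compares volumes in the span of the axes with $\sigma_j>1$.

For the upper bound, it suffices to cover $E'=(1+\eta)E$ at radius $1+\eta$. Let $\sigma_j'=(1+\eta)\sigma_j$ and $h=\lceil\log(2M)/\log(1+\eta)\rceil$. Partition the indices into

$$J_0=\{j:\sigma_j'\le1\},\qquad J_l=\{j:(1+\eta)^{l-1}<\sigma_j'\le(1+\eta)^l\}\quad(1\le l\le h).$$

For $x\in E'$, the numbers $a_l=(1+\eta)^{-l}|x_{J_l}|$ satisfy $\sum_{l=0}^ha_l^2\le1$. For $l\ge1$, round $a_l$ up to the least positive multiple $\bar a_l$ of $\eta/h$ with $\bar a_l\ge a_l$. There are at most $(h/\eta+1)^h$ rounded vectors.

Fix one of them. For each nonempty block $J_l$ with $l\ge1$, (F2) covers the ball of radius $(1+\eta)^l\bar a_l$ by at most $CM^{5/2}(1+\eta)^{l|J_l|}$ balls of radius $\bar a_l$. Take products of their centers, with center $0$ on $J_0$. Every $x$ with this rounded vector is within

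$$\Big(a_0^2+\sum_{l\ge1}\bar a_l^2\Big)^{1/2}\le1+\eta$$

of a product center. The stated count follows because $(1+\eta)^l\le(1+\eta)^2\sigma_j$ for $j\in J_l$, $l\ge1$. ∎

Now assume regular variation with index $-b<0$, and write $q=q(\varepsilon)$. As $\varepsilon\to0$, we have $\lambda_{\lceil tq\rceil}/\varepsilon^2\to t^{-b}$ for each $t>0$. Let $F\ge0$ be continuous on $[0,\infty)$, vanish near $0$, and grow at most logarithmically. By (F3) and dominated convergence,

$$\frac1q\sum_jF(\lambda_j/\varepsilon^2)\longrightarrow\int_0^\infty F(t^{-b})\,dt. \tag{10}$$

Let $S$ be continuous and strictly increasing, with $S(0)=0$ and $S(u)=\mathcal O(u)$ at infinity. Let $E_S$ be the ellipsoid with squared semi-axes $S(\lambda_j/\varepsilon^2)$. By (F3), Lemma A.1 applies with $M=q^{\mathcal O(1)}$. Using (10) and then letting $\eta\to0$, we obtain

$$\frac1q\log N(E_S,1)\longrightarrow\frac12\int_0^\infty\log^+S(t^{-b})\,dt. \tag{11}$$

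The choice $S(u)=u$ gives (2).

### A.3 Replacing the Centers Near the Origin

Fix $0<\rho<r<1$, $\tau>0$, and $\alpha\in(0,1)$. Define

$$\theta=\frac{1-r^2}{1-\rho^2},\qquad R^2=\Big(1+\frac1\tau\Big)(1+r)^2,\qquad\beta=\frac{(1+\tau)\rho^2}{R^2},$$

$$S(u)=\frac{1+\beta u}{\alpha/u+(1-\alpha)/R^2},\qquad I=\frac12\int_0^\infty\log^+S(t^{-b})\,dt,\qquad J=\frac b2\Big(\frac\rho r\Big)^{2/b}.$$

Note that $\theta<1$. Call the parameters *admissible* if $I<J$.

**Lemma A.2 (Local replacement).** *Assume regular variation with index $-b<0$, and fix admissible parameters. As $\varepsilon\to0$, every $\varepsilon$-net $\mathcal C$ of $K$ whose span has dimension $d$ with $\lambda_{d+1}\ge\theta\varepsilon^2$ satisfies*

$$|\mathcal C|\ge N(\varepsilon)+N(\varepsilon)^{(\rho/r)^{2/b}-o(1)},$$

*where the $o(1)$ term does not depend on $\mathcal C$.*

*Proof.* Rescale so that the radius is $1$. Thus $\lambda_j$ now stands for $\lambda_j/\varepsilon^2$.

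***Step 1: The net is fine near the origin.*** Choose a unit vector $w\in H_{d+1}$ orthogonal to $\mathcal C$. Then $\|w\|_\Lambda^2\le1/\theta$. The subspace

$$W=\{y:\langle y,w\rangle=\langle y,w\rangle_\Lambda=0\}$$

has codimension at most two. For $y\in\rho K\cap W$, the point $x=y+\sqrt{1-r^2}\,w$ satisfies

$$\|x\|_\Lambda^2\le\rho^2+\frac{1-r^2}\theta=1,\qquad|x-c|^2=|y-c|^2+1-r^2\quad(c\in\mathcal C).$$

Since $x$ is covered, some center lies within $r$ of $y$. Therefore

$$\mathcal C_0=\mathcal C\cap(\rho K+r\mathbb B)$$

is an $r$-net of $\rho K\cap W$.

***Step 2: Counting these centers.*** Define $k$ by $k+2=\#\{j:\rho\sqrt{\lambda_j}>r\}$. For small $\varepsilon$ we have $k\ge1$. Choose a $k$-dimensional subspace of $W\cap H_{k+2}$. By Cauchy interlacing, the section of $\rho K$ by this subspace has ordered semi-axes at least $\rho\sqrt{\lambda_3},\dots,\rho\sqrt{\lambda_{k+2}}$. Comparing $k$-dimensional volumes gives

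$$\log|\mathcal C_0|\ge\sum_{j\ge3}\log^+\frac{\rho\sqrt{\lambda_j}}r=q\,(J+o(1)). \tag{12}$$

The equality follows from (10), since the two omitted terms are $\mathcal O(\log q)$ by (F3).

***Step 3: Covering the region they serve.*** Let $x\in K$ be within distance $1$ of $\mathcal C_0$. Then $x=u+v$ with $u\in\rho K$ and $|v|\le1+r$. Since $R^2(1+\beta\lambda_j)=(1+\tau)\rho^2\lambda_j+R^2$, the Cauchy–Schwarz inequality gives

$$\sum_j\frac{x_j^2}{R^2(1+\beta\lambda_j)}\le\sum_j\Big(\frac{u_j^2}{(1+\tau)\rho^2\lambda_j}+\frac{v_j^2}{R^2}\Big)\le\frac1{1+\tau}+\frac\tau{1+\tau}=1 .$$

Since $x\in K$, we also have

$$\sum_j\frac{x_j^2}{\lambda_j(1+\beta\lambda_j)}\le1 .$$

Adding these with weights $1-\alpha$ and $\alpha$ shows that $x\in E_S$. By (11), $E_S$ has a $1$-net with $\exp(q(I+o(1)))$ points.

***Step 4: Comparing sizes.*** Replacing $\mathcal C_0$ by this net gives another $1$-net of $K$, which has at least $N(\varepsilon)$ points. By (12) and $I<J$,

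$$|\mathcal C|-N(\varepsilon)\ge|\mathcal C_0|-N(E_S,1)\ge\exp\big(q(J-o(1))\big).$$

The claim follows from (2). ∎

### A.4 Proof of Theorem 3.1

***Step 1: Admissible parameters exist for every $b$.*** Fix $\gamma'\in(0,1)$. Set $\rho=(\gamma')^{b/2}r$ and $\tau=1/r$, so that $J=\gamma'b/2$. Choose $\alpha$ with $\frac12\log\frac1{1-\alpha}<J$.

As $r\to0$, we have $R\to1$ and $\beta\to0$. Once $\beta\le1$, the bound $S(u)\le u(1+u)/\alpha$ provides an integrable majorant. Hence

$$I\longrightarrow\frac12\int_0^1\log\frac1{\alpha t^b+1-\alpha}\,dt\le\frac12\log\frac1{1-\alpha}<J .$$

The parameters are therefore admissible for small $r$.

***Step 2: The lower bounds.*** Take any admissible parameters. By Lemma A.2, for small $\varepsilon$ no minimal net can satisfy $\lambda_{d+1}\ge\theta\varepsilon^2$. Thus $\lambda_{d(\varepsilon)+1}<\theta\varepsilon^2$, and regular variation gives

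$$d(\varepsilon)\ge(\theta^{-1/b}-o(1))\,q(\varepsilon).$$

Together with (2) and Remark 2.2, this proves the inequalities in (i).

For (ii), apply Step 1 with $\gamma'\in(\gamma,1)$, and choose $\eta>0$ with $(1+\eta)^{-b}>\theta$. For small $\varepsilon$, the condition $d\le(1+\eta)q(\varepsilon)$ implies $\lambda_{d+1}\ge\theta\varepsilon^2$. Lemma A.2 then gives at least $N(\varepsilon)^{\gamma'-o(1)}\ge N(\varepsilon)^\gamma$ surplus points.

***Step 3: The stated values of $\theta_b$.*** For $b>1$, we have $\int_0^\infty\log(1+\beta t^{-b})\,dt=\pi\beta^{1/b}/\sin(\pi/b)$. Separating the numerator and denominator of $S$ gives

$$I\le\frac{\pi\beta^{1/b}}{2\sin(\pi/b)}+\frac12\int_0^\infty\log^+\frac1{\alpha t^b+(1-\alpha)/R^2}\,dt. \tag{13}$$

For $b=2$, take $\rho=1/10$, $r=3/20$, $\tau=3$, and $\alpha=1/3$. Then $R^2=529/300$, $\beta=12/529$, $J=2/3$, and $\theta=391/396$. Put $a^2=600/529$ and $t_*^2=3-a^2$. Integration by parts in (13) gives

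$$I\le\frac\pi2\sqrt\beta+\Big(t_*-a\arctan\frac{t_*}a\Big)<0.24+0.40<J .$$

For large $b$, fix $\rho=1/2$ and any $r\in(1/2,1)$. Choose $\tau$ and $\alpha$ with $(1+\tau)/(1-\alpha)<r^{-2}$. The second term of (13) is at most $\frac12\alpha^{-1/b}\log\frac{R^2}{1-\alpha}$. As $b\to\infty$ with these parameters fixed,

$$I\le\frac b2+\log\rho+\frac12\log\frac{1+\tau}{1-\alpha}+\mathcal O(1/b),\qquad J=\frac b2+\log\frac\rho r+\mathcal O(1/b).$$

So the parameters are admissible for all large $b$. Since $\theta=\frac43(1-r^2)$ can be made arbitrarily small, we may choose $\theta_b\to0$.

***Step 4: The upper bounds.*** Regular variation implies the doubling condition for some $Q$. Every net of $K$ is also a net of $K_D$. By Proposition 3.3, any $D$ satisfying (3) therefore bounds $d_n$, and it also bounds $d(\varepsilon)$ when $n=N(\varepsilon)$.

Since $\lambda_j=j^{-b+o(1)}$, condition (3) holds for some $D=L^{2+o(1)}$. If $\lambda_j\asymp j^{-b}$, it holds for some $D=\mathcal O(L^2)$. This proves (iii). ∎
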